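# Exactly When Optimal Recommendation Sets Are Optimal Choice Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Viappiani and Boutilier showed that an optimal recommendation set is a myopically optimal choice query when responses are noiseless or have constant noise, and that it is within an additive constant of optimal under logistic noise. We determine the worst-case loss for every response model in which choices depend only on the utilities of the options shown. The loss equals the *defect* of the model: the most a user can gain by responding as if her utilities were different. Hence the equivalence holds if and only if the user's choice probabilities maximize expected utility over a fixed convex set. This class includes all monotone rank-based noise, and logistic choice at constant entropy. For ordinary logistic noise we prove that the known constant is the best uniform one, and give a bound that is strictly smaller on every problem. Finally, we show that no criterion that scores a set by its own utilities can improve on a finite defect. Under the Strong Exponential Time Hypothesis, improving on it for logistic or probit noise takes essentially as long as exhaustive query optimization.

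## 1 Introduction

A recommender system that is unsure of a user's preferences can show her $k$ options and ask which she likes best. In the Bayesian approach such a *choice query* is judged by its expected value of information (EVOI). This is costly to optimize, since each response to each candidate query requires a search for the best recommendation.

Viappiani and Boutilier [10, 11] found a way to avoid the inner search. Their main theorem [10, Thm. 2] states that, under noiseless or constant-noise responses, a set maximizing the expected utility of the user's selection also maximizes EVOI. Under logistic noise with parameter $\gamma$ they bound the loss by $\Delta_{\max}=W_0((k-1)/e)/\gamma$, where $W_0$ is the Lambert function [10, Thm. 4].

Later work has extended this connection in several ways. Cohn, Singh and Durfee [2] showed that noiseless choice queries are optimal among all queries with $k$ responses. Lin et al. [5] and Astudillo et al. [1] carried the connection to Bayesian optimization. They maximize the expected utility of the best option, and prove additive guarantees under probit and logistic noise; the logistic constant is again $\Delta_{\max}$. Other methods optimize EVOI directly, by continuous relaxation [9] or by closed forms for Gaussian beliefs [13]. The guarantees in this literature are upper bounds for particular response models. To our knowledge, it was not known which models admit the equivalence, or whether $\Delta_{\max}$ can be lowered.

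In this paper we answer both questions with one formula. If $p(v)$ is the vector of choice probabilities when the options shown have utilities $v$, then the worst-case EVOI lost by posing an optimal recommendation set is exactly

$$\sup_{v,v'}\ \big(p(v')-p(v)\big)\cdot v .$$

We assume no continuity, monotonicity or translation invariance. The upper bound adapts the argument of [10]; the main work is a matching construction for an arbitrary model. We then sharpen the logistic guarantee, obtaining among other things the bound $\gamma B^2/16$, independent of $k$, when utilities lie in a range of length $B$. Finally, we prove that the same worst-case loss is a barrier for other query selection methods.

## 2 Background: Recommendation Sets and Choice Queries

We use the model of [10]. A *problem* consists of a finite set $\mathbf X$ of options, a utility function $u(x;w)$, and a prior over the user's parameters $w$ under which all utilities are integrable. Expectations are taken over this prior. Every problem can be written with utilities linear in $w$, by letting $w$ list the utilities of the options.

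Fix $k\ge2$. A *slate* is a tuple $S=(x_1,\dots,x_k)\in\mathbf X^k$, and $u_S=(u(x_1;w),\dots,u(x_k;w))$ is its random utility vector. A slate can serve as a recommendation set or as a query. As in [10, Thm. 2], slates range over all of $\mathbf X^k$, so options may be repeated.¹

For a permutation $\pi$ of $[k]=\{1,\dots,k\}$, write $v^\pi=(v_{\pi(1)},\dots,v_{\pi(k)})$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_A$ for the indicator of $A\subseteq[k]$, and $e_i$ for the unit vectors.

A *response model* $R$ is a measurable map $p$ from $\mathbb R^k$ to probability vectors on $[k]$. Shown $S$, the user selects position $i$ with probability $p_i(u_S)$. Our only assumption is *neutrality*, $p(v^\pi)=p(v)^\pi$, which says that the order of a slate is irrelevant. It implies that options of equal utility are selected with equal probability.

Suppose the system poses $S$ and, on response $i$, recommends the $i$th option of a second slate $D$. As in the two-slate formulation of [9], the expected utility obtained is

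$$V(S,D)=\mathbb E\,[\,p(u_S)\cdot u_D\,].$$

**Definition 1** *The* expected utility of selection *and the* expected posterior utility *of $S$ are*

$$EUS(S)=V(S,S),\qquad EPU(S)=\max_{D\in\mathbf X^k}V(S,D)=\sum_{i=1}^k\max_{x\in\mathbf X}\mathbb E\,[\,p_i(u_S)\,u(x;w)\,].$$

*Their maxima over $S$ are $EUS^*$ and $EPU^*$. The* loss *of a query $S$ is $EPU^*-EPU(S)$.*

An *optimal recommendation set* maximizes $EUS$, and an *optimal query* maximizes $EPU$. EVOI differs from $EPU$ by a constant, so the loss is also the shortfall in EVOI. Clearly $EUS(S)\le EPU(S)$. We let $T(S)$ denote a slate $D$ attaining $EPU(S)$.

## 3 Proper Response Models

We first introduce the quantity that governs the connection between the two criteria.

**Definition 2** *The* defect *of a response model $R$ is*

$$\delta(R)=\sup_{v,v'\in\mathbb R^k}\big(p(v')-p(v)\big)\cdot v\ \in[0,\infty].$$

*The model is* proper *if $\delta(R)=0$.*

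Let $K_R$ be the closed convex hull of the range of $p$. It is invariant under permutations, and

$$\delta(R)=\sup_v\Big[\max_{q\in K_R}q\cdot v-p(v)\cdot v\Big].\tag{1}$$

Thus $R$ is proper exactly when $p(v)$ always maximizes $q\cdot v$ over one fixed compact convex set $K$. Every nonempty, permutation-invariant, compact convex set of probability vectors gives such a model, by taking the maximizer of least norm. In mechanism design, properness is the truthfulness of a lottery offered to a single agent, and its convex description is well known [3, 4].

We consider several families of models:

- In a *rank-based model*, the $j$th best option is selected with probability $\alpha_j$, where $\alpha_1\ge\dots\ge\alpha_k$. Tied options share the probability of their ranks equally. These models are proper, by the rearrangement inequality. They include the noiseless and constant noise models ($\alpha_2=\dots=\alpha_k$), geometrically decaying errors, and a user who picks the best of a uniformly random subset of a given size.

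- In the *constant-entropy logistic model*, $K$ consists of the distributions with entropy at least $h$, where $0<h<\ln k$. When the best option is unique, the Gibbs variational principle gives $p_i(v)\propto e^{\gamma(v)v_i}$, with $\gamma(v)$ chosen to make the entropy $h$. This model is proper, although for $k\ge3$ it responds to more than ranks.

- In a *random utility model*, the user selects the index $I$ maximizing $v_i+\xi_i$, where the $\xi_i$ are i.i.d., integrable and have a density. Here $p$ is continuous and $K_R$ is the whole simplex. The defect is positive, since $p_1(te_1)<1$ for small $t>0$. It is at most $\mathbb E\max_i\xi_i-\mathbb E\xi_1$, since $\mathbb E[v_I+\xi_I]\ge\max_iv_i+\mathbb E\xi_1$. Gaussian noise gives the probit model. Gumbel noise gives the *logistic model* $R_L$, with $p_i(v)\propto e^{\gamma v_i}$ for a fixed $\gamma>0$.

- If the user follows $R$ but *lapses* to a uniform choice with probability $\tau<1$, the defect is $(1-\tau)\delta(R)$.

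For the logistic model we need a finer calculation. The *spread* of a vector is its largest entry minus its smallest. For $B\ge0$ define

$$s_m(z)=\frac{me^{\gamma z}}{me^{\gamma z}+k-m},\qquad \delta_B=\max_{1\le m<k}\ \max_{0\le z\le B}\ z\,[\,s_m(B)-s_m(z)\,].$$

**Lemma 1** *Under $R_L$, if $v'$ has spread at most $B$, then $(p(v')-p(v))\cdot v\le\delta_B$ for all $v$. Moreover, $\delta_B\le\gamma B^2/16$ and $\delta_B<\Delta_{\max}=\delta(R_L)$.*

**Proof**: By translation invariance, assume $v'\in[0,B]^k$. The quantity $p(v')\cdot v$ is linear-fractional in each $e^{\gamma v'_i}$, hence monotone in each coordinate when the others are fixed. So we may assume $v'=B\mathbf 1_A$ for some $A\subseteq[k]$. With $q=p(v')$ and $r=p(v)$,

$$\gamma\,(q-r)\cdot v=\sum_i(q_i-r_i)\ln r_i .$$

The right side is concave in $r$ and invariant under permutations of $r$ that preserve $A$. Averaging $r$ over these permutations cannot decrease it, so we may assume $v=z\mathbf 1_A$ for some real $z$. If $A$ is empty or all of $[k]$, then $q=r$. Otherwise $(q-r)\cdot v=z[s_m(B)-s_m(z)]$ with $m=|A|$, which is positive only if $0<z<B$. This proves the first claim.

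Since $s_m'=\gamma s_m(1-s_m)\le\gamma/4$, we have $\delta_B\le\max_z\gamma z(B-z)/4=\gamma B^2/16$.

Put $\omega=\gamma\Delta_{\max}$, so that $k-1=\omega e^{\omega+1}$. For $z>0$,

$$z[s_m(B)-s_m(z)]<z[1-s_1(z)]\le\Delta_{\max}.$$

The last inequality rearranges to $\gamma z-\omega\le e^{\gamma z-\omega-1}$, which always holds and is an equality at $\gamma z=1+\omega$. Thus $\delta_B<\Delta_{\max}$ and $\delta(R_L)\le\Delta_{\max}$. Taking $v=ze_1$ at this $z$, and $v'=Be_1$ with $B\to\infty$, shows that $\delta(R_L)=\Delta_{\max}$. ∎

## 4 The Exact Gap between EUS and EPU

We now show that the defect is the worst-case loss of an optimal recommendation set. The upper bound uses the transformation $T$ in the same way as [10].

**Lemma 2** $EUS(T(S))\ge EPU(S)-\delta(R)$ *for every slate $S$.*

**Proof**: With $D=T(S)$, we have $EPU(S)-EUS(D)=\mathbb E[(p(u_S)-p(u_D))\cdot u_D]\le\delta(R)$. ∎

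For the lower bound, we would like one slate with utilities $v$ to be the best recommendation set, while another with utilities $v'$ is a better query. The difficulty is that slates may mix or repeat options from the two, and an arbitrary model may behave very well on such slates. We exclude them by adding rare types of user. The utilities of these users are placed where a quadratic nearly touches the value of selection from above.

Let $\bar z$ be the mean of the entries of $z\in\mathbb R^k$, and define

$$\sigma(z)=\|z-\bar z\mathbf 1\|_2,\qquad G(z)=p(z)\cdot(z-\bar z\mathbf 1).$$

Then $p(z)\cdot z=\bar z+G(z)$. The function $G$ is permutation invariant, and $|G|\le\sigma$ by the Cauchy–Schwarz inequality.

**Definition 3** *Let $H:\mathbb R^k\to\mathbb R$ satisfy $|H|\le\sigma$, and let $\lambda>0$. A vector $a$ is a $\lambda$*-anchor *for $H$ if*

$$H(a)-\lambda\sigma(a)^2\ \ge\ \sup_z\,[H(z)-\lambda\sigma(z)^2]-1 .$$

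The supremum lies in $[0,1/(4\lambda)]$, so anchors exist. Every anchor satisfies $\sigma(a)-\lambda\sigma(a)^2\ge-1$, and therefore $\sigma(a)\le1+1/\lambda$.

**Lemma 3** *Let $a,\mu\in\mathbb R^k$ and $j:[k]\to[k]$. Let $\chi$ be the fraction of pairs $i<i'$ with $j(i)=j(i')$. For a uniformly random permutation $\pi$, put $Z_i=a_{\pi(j(i))}+\mu_i$. Then*

$$\mathbb E\bar Z=\bar a+\bar\mu,\qquad \mathbb E\,\sigma(Z)^2=(1-\chi)\sigma(a)^2+\sigma(\mu)^2.\tag{2}$$

*If $a$ is a $\lambda$-anchor for $H$, then*

$$\mathbb EH(Z)\le H(a)+1+\lambda\sigma(\mu)^2-\chi\lambda\sigma(a)^2.\tag{3}$$

**Proof**: The first identity is immediate. For the second, use $\sigma(z)^2=\frac1k\sum_{i<i'}(z_i-z_{i'})^2$. The difference $a_{\pi(j(i))}-a_{\pi(j(i'))}$ vanishes if $j(i)=j(i')$. Otherwise it has mean zero and second moment $k\sigma(a)^2/\binom k2$. Summing over pairs gives (2). For (3), take expectations in $H(Z)\le H(a)+1+\lambda(\sigma(Z)^2-\sigma(a)^2)$. ∎

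Our main theorem can now be proved.

**Theorem 1** *Let $k\ge2$ and let $R$ be any response model.*

*(a) In every problem, $EUS^*\ge EPU^*-\delta(R)$. Hence every optimal recommendation set has loss at most $\delta(R)$.*

*(b) For every $0\le\epsilon<\delta(R)$, there is a problem with at most $2k+1$ options and a finitely supported prior in which every optimal recommendation set has loss greater than $\epsilon$.*

**Proof**: Part (a) follows by applying Lemma 2 to an optimal query and using $EUS\le EPU$.

For (b), let $\pi$ be a uniformly random permutation. Our problems contain options $x_1,\dots,x_k$ and $y_1,\dots,y_k$, which form slates $S_x$ and $S_y$. By neutrality, reordering a slate changes neither $EUS$ nor $EPU$. We distinguish two cases.

*Case 1: for some $\rho>0$, there are vectors $z$ with $G(z)\ge\rho\,\sigma(z)$ and $\sigma(z)$ arbitrarily large.*

Take such a $z$, put $s=\sigma(z)$ and $\lambda=\rho/(2s)$, and let $b$ be a $\lambda$-anchor for $G$. For large $s$,

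$$\sigma(b)\ge G(b)\ge\rho s/2-1\ge\rho s/4,\qquad\text{so}\qquad\lambda\sigma(b)^2\ge\rho^3s/32 .$$

Thus $G(b)$ and $\lambda\sigma(b)^2$ can be made arbitrarily large at the same time.

Choose $v,v'$ with $d:=(p(v')-p(v))\cdot v>\epsilon$, and $\eta\in(0,\frac12)$ with $(1-2\eta)d-\eta>\epsilon$. The user has one of three types. The type, the permutation $\pi$, and a uniform index $J\in\{1,\dots,N\}$ are independent, and they determine the utilities as follows.

| Type | Probability | $u(x_i)$ | $u(y_i)$ |
|---|---|---|---|
| 0 | $1-2\eta$ | $v_{\pi(i)}$ | $v'_{\pi(i)}$ |
| 1 | $\eta$ | $a_{\pi(i)}+Jt$ | $a_{\pi(i)}+(J-1)t$ |
| 2 | $\eta$ | $b_{\pi(i)}$ | $b_{\pi(i)}$ |

The parameters are chosen in this order.

1. Let $C_0$ bound the absolute utilities of type 0. Choose $t$ with $\eta(t/k-2)>2C_0$.
2. Put $\lambda_1=1/(kt^2)$ and choose an integer $N\ge2(1+1/\lambda_1)$. Let $a$ be a $\lambda_1$-anchor for $H(z)=\frac1N\sum_{J=1}^NG(z+Jt\mathbf 1)$. This $H$ is permutation invariant and satisfies $|H|\le\sigma$. Note that $\sigma(a)\le N/2$.
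3. Let $C_1$ bound the absolute utilities of types 0 and 1. Choose $\lambda_2$ and a $\lambda_2$-anchor $b$ for $G$ such that

$$\eta\Big(\lambda_2\sigma(b)^2\big/\tbinom k2-1\Big)>2C_1,\qquad \frac{\eta\,G(b)}{k-1}>2C_1.\tag{4}$$

*Step 1: the optimal recommendation sets are the orderings of $S_x$.* Given a slate $S$, let $j(i)$ be the subscript of the option in position $i$.

Suppose $j$ is not injective, so that $\chi\ge1/\binom k2$. Conditional on type 2, the $EUS$ of $S_x$ is $\bar b+G(b)$. By Lemma 3 with $\mu=0$, that of $S$ is smaller by at least $\lambda_2\sigma(b)^2/\binom k2-1$. The other types contribute at most $2C_1$ to the difference. So (4) gives $EUS(S)<EUS(S_x)$.

Suppose instead that $j$ is injective, and reorder $S$ so that $j$ is the identity. Let $A$ be the set of positions holding a $y$-option, and assume $A\ne\emptyset$. Type 2 does not distinguish $S$ from $S_x$. Conditional on type 1, inequality (3) with $\mu=-t\mathbf 1_A$ shows that the $EUS$ of $S$ minus that of $S_x$ is

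$$-\frac{t|A|}k+\mathbb EH(a^\pi-t\mathbf 1_A)-H(a)\ \le\ -\frac tk+1+\lambda_1kt^2\ =\ -\frac tk+2 .$$

Type 0 contributes at most $2C_0$, so again $EUS(S)<EUS(S_x)$.

*Step 2: $EPU(S_x)=EUS(S_x)$.* We show that $x_i$ maximizes $\mathbb E[p_i(u_{S_x})u(x;w)]$ over all options $x$. Conditional on type 2, this expectation is $(\bar b+G(b))/k$ for $x_i$ and $y_i$. For every other option it is

$$\frac1{k(k-1)}\sum_rp_r(b)\,(k\bar b-b_r)=\frac{\bar b}k-\frac{G(b)}{k(k-1)} .$$

The difference is $G(b)/(k-1)$, so by (4) the maximizer is $x_i$ or $y_i$. Conditional on type 1, response $i$ has probability $1/k$. So type 1 favors $x_i$ over $y_i$ by $\eta t/k>2C_0$, which type 0 cannot offset.

*Step 3: $S_y$ is a better query.* Consider $V(S_y,S_x)-V(S_x,S_x)$. Conditional on type 0 it equals $d$, and conditional on type 2 it equals $0$. Put $z_J=a+Jt\mathbf 1$. Conditional on type 1 it equals

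$$\frac1N\sum_{J=1}^N\big(p(z_{J-1})-p(z_J)\big)\cdot z_J=\frac1N\sum_{J=1}^N\big(G(z_{J-1})-G(z_J)\big)=\frac{G(z_0)-G(z_N)}N\ge-\frac{2\sigma(a)}N\ge-1 .$$

By Step 2, the loss of $S_x$ is at least $(1-2\eta)d-\eta>\epsilon$.

*Case 2: no such $\rho$ exists.*

Since $G\le\sigma$, for every $\rho>0$ there is now a constant $C_\rho$ with $G\le\rho\sigma+C_\rho$ everywhere. Since $\delta(R)>0$, some $v'$ has $c:=p(v')-\mathbf 1/k\ne0$. Add an option $x_0$, and for large $L$ set

$$u(x_0)=L\|c\|^2/2,\qquad u(x_i)=Lc_{\pi(i)},\qquad u(y_i)=v'_{\pi(i)}\qquad(i\in[k]).$$

Every slate has $\sigma(u_S)=O(L)$, so $EUS(S)\le\mathbb E\,\bar u_S+o(L)$. All options other than $x_0$ have expected utility $O(1)$. Any slate containing one of them therefore has

$$EUS(S)\le(1-1/k)L\|c\|^2/2+o(L).$$

For large $L$, the unique optimal recommendation set is thus $(x_0,\dots,x_0)$. The response to it is independent of $w$, so its $EPU$ is $L\|c\|^2/2$. But $V(S_y,S_x)=L\,p(v')\cdot c=L\|c\|^2$. The loss is at least $L\|c\|^2/2$, which exceeds $\epsilon$ for large $L$. ∎

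**Corollary 1** *Optimal recommendation sets are optimal queries in every problem if and only if $R$ is proper.*

For $k=2$, the set $K_R$ is a segment centered on the uniform distribution. The proper models are then just the constant noise models, including the noiseless and uniform extremes. So the theorem of [10] cannot be extended for comparison queries. For $k\ge3$ it extends to the infinite-dimensional family of Section 3, and no further.

The proof of part (a) applies separately to each $w$ and does not use neutrality.² If the response model $R_w$ depends on the user, the loss is at most $\mathbb E\,\delta(R_w)$. In particular, the equivalence holds for rank-based error rates that are unknown and correlated with the user's preferences.

We turn to the logistic model. By Lemma 1 and Theorem 1, no constant smaller than $\Delta_{\max}$ works for all problems. However, on each problem the bound can be improved. Let $B(w)=\max_xu(x;w)-\min_xu(x;w)$.

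**Theorem 2** *Under $R_L$, every problem satisfies $EUS^*\ge EPU^*-\mathbb E\,\delta_{B(w)}$, where*

$$\mathbb E\,\delta_{B(w)}<\Delta_{\max}\qquad\text{and}\qquad\mathbb E\,\delta_{B(w)}\le\frac\gamma{16}\,\mathbb E\,B(w)^2 .$$

*For $k=2$ and $0<B\le1/\gamma$, there is a problem with $B(w)\equiv B$ in which every optimal recommendation set has loss exactly $\delta_B$.*

**Proof**: The vector $u_S$ has spread at most $B(w)$. The inequalities follow by applying Lemma 1 inside the expectation in the proof of Lemma 2.

For the last claim, let $z\in(0,B)$ attain $\delta_B$. Give the options $(x_1,x_2,y_1,y_2)$ the utilities $(0,-z,0,-B)$ or $(-z,0,-B,0)$, each with probability $\frac12$. The function $f(t)=t/(1+e^{\gamma t})$ is strictly increasing on $[0,1/\gamma]$.

The slate $S_x$ has $EUS$ equal to $-f(z)$. The slate $S_y$ has $-f(B)$, and $(x_1,y_2)$ and $(y_1,x_2)$ have $-(f(z)+f(B))/2$. A slate with equal subscripts has $EUS$ at most $-z/2<-f(z)$. So $S_x$ is the only optimal recommendation set, up to order.

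After response $i$ to $S_x$, the option $x_i$ is best, so $EPU(S_x)=-z(1-s_1(z))$. Also $V(S_y,S_x)=-z(1-s_1(B))$. The loss is therefore at least $\delta_B$, and equality follows from the upper bound. ∎

The constant $\Delta_{\max}$ diverges as $k\to\infty$ or $\gamma\to0$. The bound $\gamma B^2/16$ is independent of $k$ and vanishes as $\gamma\to0$. The factor $1/16$ is the best possible, since for $k=2$ we have $\delta_B\sim\gamma B^2/16$ as $\gamma B\to0$.

## 5 Set Optimization Strategies and Their Limits

We now consider computation, with $n$ options and a prior given by $l$ weighted particles. Exhaustive maximization takes time $O(n^kkl)$ for $EUS$ and $O(n^{k+1}kl)$ for $EPU$ [10], counting an evaluation of $p$ as $O(k)$ operations. We write $\delta=\delta(R)$.

**Proper Models** By Corollary 1, the factor $n$ is saved at no loss under every proper model. Lemma 2 gives $EPU(T(S))\ge EPU(S)$, so the query iteration method of [10], which repeatedly applies $T$, never worsens the query.

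Under a rank-based model with nonnegative utilities, $EUS$ is an expected ordered weighted average with nonincreasing weights. Such an objective is monotone and submodular when short slates are padded with zeros [7]. Greedy selection from $k$ copies of each option therefore attains a $1-1/e$ fraction of $EUS^*$ [6]. By Theorem 1, the resulting query has $EPU$ at least $(1-1/e)EPU^*$.

**Local Scores** When $\delta>0$, one might hope to replace $EUS$ by a better criterion. Call a real-valued score on slates *local* if its value on $S$ depends only on the distribution of $u_S$. Examples are $EUS$ under any assumed response model, the expected utility of the best option [1, 5], and the mutual information between $w$ and the response. We show that no local score improves on a finite defect. We use the following construction, which restricts both the query and the final recommendations.

Assume $0<\delta<\infty$, and let $q$ be a point of $K_R$ of largest Euclidean norm. It is not uniform, because $K_R$ has more than one point. For a fixed $N\ge0$, let $\pi=\pi_0,\pi_1,\dots,\pi_N$ be independent uniform permutations, and set

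$$u(x_i)=Lq_{\pi(i)},\qquad u(y_i^r)=L(q_{\pi_r(i)}-2)\qquad(i\in[k],\ 0\le r\le N).\tag{5}$$

Write $S_y^r=(y^r_1,\dots,y^r_k)$. Call a pair $(S,D)$ *matched* if a common reordering of its two slates turns it into $(S_x,S_x)$ or $(S_y^0,S_x)$.

**Lemma 4** *There is a $\kappa>0$ such that, for all large $L$, matched pairs satisfy $L\|q\|^2-\delta\le V(S,D)\le L\|q\|^2$, and all other pairs satisfy $V(S,D)\le L(\|q\|^2-\kappa)$.*

**Proof**: Every $q'\in K_R$ has $\|q'\|\le\|q\|$, so

$$q'\cdot q^\pi\le\|q\|^2-\tfrac12\|q'-q^\pi\|^2.\tag{6}$$

This gives the upper bound for matched pairs. The lower bound follows from (1), because $u_S$ and $u_D$ differ by a multiple of $\mathbf 1$. There are finitely many other pairs, so it suffices to prove $\limsup_{L\to\infty}V(S,D)/L<\|q\|^2$ for each. Note that every $y$-option is always strictly worse than every $x$-option.

Suppose $D$ is not an ordering of $S_x$. Replacing its $y$-options, if any, by suitable $x$-options, we may assume that $D$ consists of $x$-options and has a repeat. This does not decrease $V$. For $q'\in K_R$ we have $\sigma(q')^2=\|q'\|^2-1/k\le\sigma(q)^2$, and hence $q'\cdot u_D\le\bar u_D+\sigma(q)\sigma(u_D)$. By (2) and Jensen's inequality,

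$$V(S,D)/L\le\tfrac1k+\sigma(q)^2\sqrt{1-1/\tbinom k2}<\|q\|^2 .$$

Otherwise, reorder so that $D=S_x$, and suppose $V(S,D)/L\to\|q\|^2$ along a sequence $L\to\infty$. Write $u_S=Lz$, where $z$ does not depend on $L$. By (6), $p(Lz)\to q^\pi$ for every outcome of the permutations. Applying (1) to $Lz$ and dividing by $L$ shows that $q^\pi$ maximizes $q'\cdot z$ over $K_R$. Consequently,

$$q_{\pi(i)}>q_{\pi(i')}\ \Longrightarrow\ z_i>z_{i'}.\tag{7}$$

Indeed, if $z_i<z_{i'}$, swapping the two coordinates would improve $q^\pi$. If $z_i=z_{i'}$, then $p_i(Lz)=p_{i'}(Lz)$ by neutrality.

For any $i\ne i'$, the premise of (7) holds in some outcome. So $S$ cannot contain both $x$-options and $y$-options. Suppose position $i$ holds neither $x_i$ nor $y^0_i$. Then in some outcome $q_{\pi(i)}$ is the largest entry of $q$, while $z_i$ has the least value possible for options of its kind. This contradicts (7). Hence the pair is matched. ∎

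**Theorem 3** *Let $0\le\epsilon<\delta<\infty$ and $N\ge1$. There is a problem in which, for every local score, at least a fraction $N/(N+1)$ of the slates maximizing that score have loss greater than $\epsilon$.*

**Proof**: Choose $v,v'$ and $\eta\in(0,1)$ so that $d=(p(v')-p(v))\cdot v$ satisfies $(1-\eta)d-\eta\delta>\epsilon$. With probability $\eta$, utilities are given by (5). Otherwise $u(x_i)=v_{\pi(i)}$ and $u(y_i^r)=v'_{\pi_r(i)}$.

Put $\beta=(1-\eta)\,p(v)\cdot v+\eta L\|q\|^2$. For large $L$, Lemma 4 gives $V(S^0_y,S_x)>\beta+\epsilon$, while every pair that is not a reordering of $(S_y^0,S_x)$ has $V\le\beta$. So only orderings of $S_y^0$ can have loss at most $\epsilon$. Each of these has the same local score as the corresponding orderings of $S_y^1,\dots,S_y^N$. ∎

**General Algorithms** For random utility models, the barrier extends to all algorithms that are polynomially faster than exhaustive $EPU$ maximization.

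In the *$r$-Orthogonal Vectors* problem we are given $r$ sets of $n$ vectors in $\{0,1\}^m$. We must decide whether one vector can be chosen from each set so that no coordinate equals 1 in all of them; such a choice is called orthogonal. The Strong Exponential Time Hypothesis (SETH) implies that, for fixed $r\ge2$ and $\zeta>0$, this problem has no $O(n^{r-\zeta}\mathrm{poly}(m))$ time algorithm [12, 8].

**Theorem 4** *Fix $k\ge2$, a random utility model $R$, and constants $0\le\epsilon<\delta$ and $\zeta\in(0,1)$. Under SETH, no algorithm finds a query of loss at most $\epsilon$ in time $O(n^{k+1-\zeta}\mathrm{poly}(l))$, given the particle weights and the table of utilities.*

**Proof**: We reduce from $(k+1)$-Orthogonal Vectors, with sets $A_0,\dots,A_k$. Since $p$ is continuous, there are rational $v,v'$ and a rational $\eta\in(0,\frac12)$ such that $d=(p(v')-p(v))\cdot v$ satisfies $(1-2\eta)d-2\eta\delta>\epsilon$. These constants do not depend on the input.

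The options are $x_1^b$ for $b\in A_0$, the options $x_2,\dots,x_k$, and $y_i^a$ for $i\in[k]$ and $a\in A_i$. There are three types of user.

- Type 0 has probability $1-2\eta$. For a uniform $\pi$, the $x$-options with subscript $i$ have utility $v_{\pi(i)}$, and the $y$-options with subscript $i$ have utility $v'_{\pi(i)}$.
- Type 1 has probability $\eta$. Utilities follow (5) with $q=e_1$ and $N=0$. Each $x_1^b$ is treated as a copy of $x_1$, and each $y_i^a$ as a copy of $y_i^0$. Matched pairs are defined by the same identification.
- Type 2 has probability $\eta$. For a uniform coordinate $c\in[m]$ and all $i\ge2$,
$$u(x_1^b)=-Mb_c,\qquad u(x_i)=0,\qquad u(y_1^a)=2Ma_c,\qquad u(y_i^a)=M(3-2a_c).$$

Here $M$ is an integer that bounds the absolute utilities of type 0 and satisfies $M\ge\delta+m\delta/\eta$. The integer $L\ge4M/(\eta\kappa)$ is large enough for Lemma 4. Both can be taken to be $O(m)$. The problem has $O(n)$ options and $2\cdot k!+m$ particles.

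Put $\beta=(1-2\eta)\,p(v)\cdot v+\eta L$. An unmatched pair has $V\le\eta L(1-\kappa)+3M\le\eta L-M\le\beta$. A matched pair whose query consists of $x$-options also has $V\le\beta$, since $x$-options have no positive utility for type 2.

Up to order, the remaining pairs are $S=(y_1^{a^1},\dots,y_k^{a^k})$ and $D=(x_1^b,x_2,\dots,x_k)$. For a type 2 user with coordinate $c$, the value of such a pair is $-Mb_c\,p_1(u_S)$. Since $K_R$ is the simplex, (1) shows that the options trailing the best by at least $M$ have total probability at most $\delta/M$. If $a^1_c=\dots=a^k_c=1$, position 1 leads by $M$, so $p_1\ge1-\delta/M$. Otherwise it trails by at least $M$, so $p_1\le\delta/M$. Therefore

$$V(S,D)\ge\beta+(1-2\eta)d-2\eta\delta>\beta+\epsilon\qquad\text{if }(b,a^1,\dots,a^k)\text{ is orthogonal,}$$

$$V(S,D)\le\beta+d-\eta(M-\delta)/m\le\beta\qquad\text{otherwise.}$$

If an orthogonal choice exists, then any query of loss at most $\epsilon$ has $EPU>\beta$. It thus consists of options $y_i^{a^i}$ whose vectors are completed to an orthogonal choice by some $b\in A_0$. Whether a query has this property can be checked in time $O(nm)$. An algorithm as in the statement would therefore solve $(k+1)$-Orthogonal Vectors in time $O(n^{k+1-\zeta}\mathrm{poly}(m))$. ∎

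For the logistic model, $\Delta_{\max}$ is thus a sharp computational threshold under SETH. Loss $\Delta_{\max}$ is achieved with exponent $k$ in $n$, while any smaller constant requires exponent $k+1$, which already suffices for loss zero.

## 6 Conclusions

We have shown that the worst-case loss from using an optimal recommendation set as a choice query equals the defect of the response model. This identifies all models for which the two optimization problems agree, and gives the exact constant for all others. For logistic noise, the known constant can be improved on each problem but not uniformly. Local scores cannot improve the worst case, and under SETH neither can algorithms polynomially faster than exhaustive search.

Several questions remain. Our general lower bounds use rare users with large utilities. For logistic noise with bounded spread $B$, we have found the exact worst case only when $k=2$ and $\gamma B\le1$. We also do not know whether $EUS$ can be efficiently approximated within a constant factor under every proper model, or whether Theorem 4 holds for every model with finite positive defect.

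## Footnotes

¹ Upper bounds need this convention because $T(S)$ may contain repeats. The lower bound in Theorem 1 also holds when slates must consist of distinct options: include $k$ copies of each option.

² Part (b) does need neutrality. Let $k=3$, and suppose the user never selects position 3. She chooses the better of the first two options if $v_3=v_1$, and chooses between them uniformly otherwise. The defect is infinite. Yet $V(S,(x_1,x_2,x_3))\le EUS(x_1,x_2,x_1)$ for every $S$, so $EUS^*=EPU^*$.
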